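# Approximating the Minimum Euclidean Norm Path with $k$ Nonnegative Criteria within $O((\log k)^{1/2+\varepsilon})$ in Polynomial Time

Claude

*Autonomous unpublished manuscript*

In a directed network with $k$ nonnegative costs per arc, the minimum-norm path problem asks for a path between two given nodes whose cost vector has least Euclidean norm. Paixão, Martins, Rosa, and Santos showed that minimizing the sum of the criteria solves this problem within a factor $\sqrt k$. For every fixed $\varepsilon>0$, we reduce the factor to $O((\log k)^{1/2+\varepsilon})$ with a deterministic polynomial-time algorithm. The number $k$ is part of the input, and the factor does not depend on the size of the network. By a known hardness theorem, the exponent $1/2$ cannot be lowered unless NP has deterministic subexponential-time algorithms. The algorithm is a labeling procedure whose labels are probability distributions on paths.

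**Keywords:** multiobjective shortest path; labeling algorithm; approximation algorithm

## 1. INTRODUCTION

In the multiobjective shortest path problem, each arc of a network with $n$ nodes carries $k$ costs. The number of nondominated paths can be exponential [5], so a single path is often selected through a utility function. Paixão, Martins, Rosa, and Santos [8] proposed the Euclidean norm of the cost vector for this purpose. They proved that the path minimizing the sum of the criteria has norm at most $\sqrt k$ times the optimum, and they used this path to start two exact algorithms.

For fixed $k$, the problem has an approximation scheme [11]. Makarychev, Ovsiankin, and Tani [7] observed that grouping the criteria then gives a factor $O(\sqrt{\delta k})$ in time $n^{O(1/\delta)}$. In polynomial time, this improves $\sqrt k$ only by a constant.

Better factors are known at the price of quasi-polynomial time. Li, Xu, and Zhang [6] obtained $O(\log n\log k)$ for the maximum norm. For the Euclidean norm, a factor $O(\sqrt{\log n})$ in time $n^{O(\log n)}$ is given in [7], as is $O(\sqrt{\log n/\log\log n})$ in larger quasi-polynomial time. Carlson, Makarychev, and Mosenzon proved a nearly matching lower bound [3] and later treated $\ell_p$ norms with nonintegral $p$ [4]. The polynomial-time cases of these algorithms require special networks, such as series-parallel ones. On general networks, Bamas, Li, and Rohwedder [2] obtained a factor $O(n^\varepsilon\log k)$ in polynomial time for the maximum norm.

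Here we obtain the factor $O((\log k)^{1/2+\varepsilon})$ for the Euclidean norm, for every fixed $\varepsilon>0$, in deterministic polynomial time on every directed network with nonnegative rational costs. The algorithm replaces groups of labels by averages. A tree of cells in $\mathbb R^k$ determines which labels may be averaged, and a packing argument shows that only polynomially many labels survive.

Several ingredients come from earlier work. The recursive division of a path into blocks, and the use of expected costs of random subpaths, appear in [6, 7]. The summation in Lemma 6 is the classical Rademacher–Menshov device. The cells are related to sparse covers [1], and the doubling of their ranks follows an idea in Seymour's region growing [10]. The final path is recovered by the method of conditional expectations [9].

## 2. THE MINIMUM-NORM PATH AND RELATED PROBLEMS

Let $\mathcal G=(\mathcal N,\mathcal A,c)$ be a directed network with $n$ nodes, in which each arc has a nonnegative rational cost vector with $k\ge2$ components. Let $L$ be the encoding length of the instance, so that $k\le L$. Let $\mathcal P\neq\emptyset$ be the set of paths from a node $s$ to another node $t$. Paths may repeat nodes; deleting a cycle increases no component of the cost.

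We write $f(p)$ for the sum of the arc costs of $p$, and $f_{sum}(p)$ for the sum of the components of $f(p)$. The norm $\|\cdot\|$ is Euclidean, and logarithms are binary. The componentwise positive part of a vector $y$ is $y_+$. The function $y\mapsto\|y_+\|$ is convex and subadditive, and $c\cdot y\le\|c\|\,\|y_+\|$ whenever $c\ge0$.

### 2.1. The Paths with Minimum Norm and Minimum Sum

Let $p^*_{norm}$ minimize $\|f(p)\|$ over $\mathcal P$, and let $p^*_{sum}$ minimize $f_{sum}(p)$. The second path is an ordinary shortest path. Theorem 2 and the proof of Corollary 2 in [8] give

$$\frac{f_{sum}(p^*_{sum})}{\sqrt k}\le\|f(p^*_{norm})\|\le\|f(p^*_{sum})\|\le f_{sum}(p^*_{sum}).\tag{1}$$

Our main result is the following. It is proved in Section 3.

**Theorem 1.** *For directed networks with nonnegative rational costs, there are deterministic algorithms with the following guarantees.*

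*(a) For every fixed $\varepsilon\in(0,1]$, a path $p\in\mathcal P$ with*
$$\|f(p)\|\le C_\varepsilon(\log k)^{1/2+\varepsilon}\,\|f(p^*_{norm})\|$$
*is found in time $L^{O(1/\varepsilon)}$. The constant $C_\varepsilon$ depends only on $\varepsilon$.*

*(b) For $k\ge4$, a path within a factor $O(\sqrt{\log k}\,(\log\log k)^{3/2})$ of the optimum is found in time $L^{O(\log\log k)}$.*

Assume that $\mathrm{NP}\not\subseteq\bigcap_{\delta>0}\mathrm{DTIME}(2^{n^\delta})$. Theorem 1.3 of [3] then gives a constant $c_0>0$ such that no deterministic polynomial-time algorithm achieves the factor $c_0\sqrt{\log n}/\log\log n$ for the Euclidean norm. The instances constructed there have $k\le n^{O(1)}$. Together with Theorem 1(a), this determines the best exponent.

**Corollary 1.** *Under this assumption, $1/2$ is the infimum of the numbers $\gamma$ for which a factor $O((\log k)^\gamma)$ can be achieved in deterministic polynomial time.*

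### 2.2. The Layered Network

Fix integers $\beta\ge2$ and $r\ge1$, and put $T=\beta^{2r}$ and $q=\lfloor\log r\rfloor+2$. We require

$$T\ge k,\qquad \beta^2\ge2q.\tag{2}$$

These parameters are chosen in Section 3.5, where the costs are also scaled so that the optimum is at most 1.

Delete every arc whose cost has norm greater than 1. Subdivide each remaining arc into $T$ arcs that share its cost equally, and add a loop of zero cost at every node. Put $H=nT^2$. Make one copy of each node for each *layer* $h=0,\dots,H$, and copy every arc from each layer to the next. Keep only the nodes reachable from the copy $v_0$ of $s$ in layer 0.

The result is the *layered network*, and its terminal node is the copy of $t$ in layer $H$. A path from $v_0$ to the terminal node gives a path of $\mathcal P$ with the same cost. The number $N$ of nodes satisfies
$$T\le N\le(n+|\mathcal A|T)(H+1).$$

**Definition 1.** *For $0\le j\le r$, let $H_j=H/\beta^{2j}$. A $j$-block is an interval of integers $(h_0,h_1]$, where $h_0<h_1$ are consecutive multiples of $H_j$ in $[0,H]$.*

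**Lemma 1.** *Suppose that $\|f(p^*_{norm})\|\le1$. Then there is a path $v_0,v_1,\dots,v_H$ to the terminal node whose arc costs $c_1,\dots,c_H$ have the following properties, where $c(I)=\sum_{h\in I}c_h$.*

*(a) The total cost $f^*=\sum_hc_h$ has norm at most 1.*

*(b) $\|c(I)\|\le2\beta^{-j}$ for every $j$-block $I$.*

*(c) $\sum_{h\in I}\|c_h\|\le4\beta^{-r}$ for every $r$-block $I$.*

**Proof.** Take an optimal path without cycles, and let $f^*$ be its cost. None of its arcs is deleted, and it has fewer than $nT$ arcs after subdivision. Give an arc of cost $c$ the weight $c\cdot f^*+\|c\|_1/\sqrt k$. The total weight of the path is at most 2, so each subdivided arc has weight at most $2/T$.

Divide $[0,2]$ into $T$ intervals of equal length. Assign each arc to the interval that contains the total weight of the preceding arcs. This splits the path into $T$ consecutive, possibly empty, segments of weight at most $4/T$. Pad each segment with loops to exactly $H_r=nT$ arcs.

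A $j$-block $I$ now has weight at most $4\beta^{-2j}$. Since $0\le c(I)\le f^*$, we have $\|c(I)\|^2\le c(I)\cdot f^*\le4\beta^{-2j}$. For an $r$-block, $\sum_{h\in I}\|c_h\|_1\le4\sqrt k/T\le4\beta^{-r}$. ∎

## 3. ALGORITHM

The algorithm uses the constants
$$\lambda=3000q,\qquad u_j=\beta^{1-j},\qquad \rho_j=\lambda u_j\quad(1\le j\le r),$$
$$\eta=\frac1{2(r+1)H},\qquad g=\lceil N^{1/r}\rceil.$$
Let $w$ be the least integer with $\beta^w\ge r+10$.

### 3.1. Labels and Cells

The algorithm grows a rooted tree of depth at most $r$, whose vertices are called *cells*. Each cell $K$ other than the root has a *center* $a(K)\ge0$ in $\mathbb R^k$, an integer *rank* $d(K)$, and an integer *exponent* $\chi(K)$. These never change once the cell is created. We write $K_j$ for the ancestor of $K$ at depth $j$, counting $K$ as its own ancestor.

**Definition 2.** *A label $x$ of a node $v$ consists of a probability distribution on the paths $p$ from $v_0$ to $v$, a credit $B(x)\ge0$, and a cell called its address. Its mean, second moment, and score are*
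$$m(x)=\mathbb E f(p),\qquad S(x)=\mathbb E\|f(p)\|^2,\qquad J(x)=\|m(x)\|^2+S(x)-B(x).$$
*If the address $K$ has depth at least $j\ge1$, we put $a_j(x)=a(K_j)$.*

All distributions are built from the trivial path at $v_0$ by two operations.

- *Extension* appends an arc of cost $c$. It adds $c$ to $m$ and $2c\cdot m+\|c\|^2$ to $S$, and keeps the credit and the address.
- *Averaging* takes two labels $x,z$ of the same node and forms $(x+z)/2$. It averages their distributions and credits, and hence also $m$ and $S$. The address is assigned separately.

Only $m$, $S$, $B$, the address, and pointers to the operands are kept in memory.

**Lemma 2.** *Given a label $x$ of $v$, one can find a path $p$ from $v_0$ to $v$ with $\|f(p)\|^2\le S(x)$ by following a single chain of pointers.*

**Proof.** Maintain a label $x'$ and a fixed path of cost $y$ from the node of $x'$ to $v$. Initially $x'=x$ and $y=0$. The expected squared norm of their concatenation is $S(x')+2y\cdot m(x')+\|y\|^2$.

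If $x'$ is an extension, move its last arc to the fixed path; the expectation is unchanged. If $x'$ is an average, pass to the operand with the smaller expectation. When the trivial label is reached, the fixed path is the required one. ∎

**Definition 3.** *A label $x$ whose address has depth $i$ is valid if*

$$\|(a_j(x)-m(x))_+\|\le6\rho_j\qquad(1\le j\le i),\tag{V1}$$

$$\|m(x)-a_j(x)\|\le(r+6)\rho_j\qquad(1\le j\le i),\tag{V2}$$

$$B(x)+\frac1{2r}\sum_{j=1}^i\big(\|m(x)-a_j(x)\|-6\rho_j\big)_+^2\le\frac{S(x)}2.\tag{V3}$$

Condition (V1) limits how far a mean can fall below a center, and it governs the approximation factor. Condition (V2) makes the packing argument possible. Condition (V3) ensures that $J(x)\ge\|m(x)\|^2+S(x)/2$.

### 3.2. Labeling Algorithm

**Algorithm 1: Labeling algorithm on the layered network**

*Step 1 {initialization}.* The tree consists of its root. Call Reduce$(v_0,\text{root},\{x\})$, where $x$ is the trivial label, with credit 0 and the root as its address.

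*Step 2 {labeling}.* For $h=1,\dots,H$, process the nodes $v$ of layer $h$ one at a time. Let $X$ be the list of all extensions to $v$ of labels stored at its predecessors. Apply the following tests to each $x\in X$, in this order.

- *Time test.* If $H_j$ divides $h$ for some $j\in\{1,\dots,r\}$, take the least such $j$. Replace the address of $x$ by its ancestor at depth $j-1$.
- *Distance test.* If (V2) fails for some $j$ not exceeding the current depth of the address, take the least such $j$. Replace the address by its ancestor at depth $j-1$, and add $\rho_j^2/4$ to $B(x)$.

Then call Reduce$(v,\text{root},X)$.

*Step 3 {output}.* Apply Lemma 2 to a label with least $S$ among those stored at the terminal node.

In the next procedure, every label of $X$ has address $K$ or a descendant of $K$. The *index* of the call is $j=\operatorname{depth}(K)+1$. For $j\le r$, put
$$e(K)=\begin{cases}r&\text{if }j\le w,\\ \chi(K_{j-w})&\text{if }j>w.\end{cases}$$

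**Algorithm 2: Reduce$(v,K,X)$**

*Step 1 {averaging}.* Let $z$ be a copy of any label of $X$. While some $x\in X$ satisfies $J((x+z)/2)<J(z)-\eta$, replace $z$ by $(x+z)/2$. Give $z$ the address $K$. If $j=r+1$, store $z$ at $v$ and return.

*Step 2 {rank}.* Record the point $\mu_K(v)=m(z)$. Let $\nu$ be the number of nodes $v'$, including $v$, for which $\mu_K(v')$ has been recorded and lies within distance $3\rho_j$ of $\mu_K(v)$. Let $d$ be the largest member of $\{0,1,2,4,8,\dots\}$ with $\nu\le g^{e(K)-d}$.

*Step 3 {cell of the average}.* Choose a child $K'$ of $K$ with rank $d$ and $\|a(K')-m(z)\|\le6\rho_j$. If there is none, create one with center $m(z)$, rank $d$, and exponent $e(K)-d$. Give $z$ the address $K'$ and send it to $K'$.

*Step 4 {surviving labels}.* Consider each $x\in X$ whose address has depth at least $j$, and let $K''$ be the ancestor of that address at depth $j$. If $d(K'')\le d$ and $\|m(x)-m(z)\|\le\rho_j$, send $x$ unchanged to $K''$.

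*Step 5 {recursion}.* For each child that received labels, call Reduce with $v$, that child, and those labels.

Lemma 4 shows that the number $d$ in Step 2 exists. Lemmas 3 and 4 are proved by induction along the execution.

**Lemma 3.** *(a) Every label passed to Reduce, and every stored label, is valid.*

*(b) Step 1 of Reduce performs at most $2H^2/\eta$ averagings. Its result satisfies*
$$J(z)\le J(x)-\tfrac12\|m(z)-m(x)\|^2+2\eta\qquad\text{for all }x\in X.$$

*(c) If a call of index $j\le r$ computes $z$, then every label in the calls below it has its mean within distance $\rho_j$ of $m(z)$.*

**Proof.** (a) An extension preserves (V1), because $c\ge0$. Let $\Delta=2c\cdot m+\|c\|^2\ge0$ be the increase of $S$. Since centers are nonnegative, $\|m-a_j\|^2$ increases by at most $\Delta$. The function $\xi\mapsto(\sqrt\xi-6\rho_j)_+^2$ is nondecreasing and 1-Lipschitz on $[0,\infty)$. Thus the left side of (V3) increases by at most $\Delta/2$, and (V3) is preserved.

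Replacing an address by an ancestor preserves each of the three conditions. The distance test restores (V2). When it acts at $j$, it removes from (V3) a term greater than $(r\rho_j)^2/(2r)$, which covers the added credit $\rho_j^2/4$.

For the fixed address $K$, the three conditions are convex in $(m,S,B)$. They therefore hold for every average formed in Step 1 of Reduce. Finally, the center chosen in Step 3 is within $6\rho_j$ of $m(z)$. It satisfies (V1) and (V2) and contributes zero to (V3).

(b) All arc costs have norm at most 1, so $\|m\|^2\le S\le H^2$. By (V3), scores lie in $[0,2H^2]$, which bounds the number of averagings. When the loop ends, every $x\in X$ satisfies
$$J(z)-\eta\le J\Big(\frac{x+z}2\Big)=\frac{J(x)+J(z)}2-\frac{\|m(x)-m(z)\|^2}4.$$
Rearranging gives the claim.

(c) The labels sent in Steps 3 and 4 have their means in the ball of radius $\rho_j$ around $m(z)$. The calls below form only convex combinations of these labels. ∎

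### 3.3. The Number of Labels

The next lemma explains the role of the exponents.

**Lemma 4.** *In a call Reduce$(v,K,X)$ of index $j\le r$, at most $g^{e(K)}$ nodes $v'$ have a recorded point $\mu_K(v')$ within distance $(r+10)\rho_j$ of $\mu_K(v)$. Consequently, $d$ exists and $0\le d\le e(K)\le r$.*

**Proof.** If $j\le w$, the bound follows from $N\le g^r$.

Otherwise, let $i=j-w$ and $P=K_{i-1}$. If $\mu_K(v')$ has been recorded, then so has $\mu_P(v')$, and Lemma 3(c) gives $\|\mu_K(v')-\mu_P(v')\|\le\rho_i$. Also $(r+10)\rho_j\le\beta^w\rho_j=\rho_i$. Hence each node $v'$ in the statement satisfies
$$\|\mu_P(v')-\mu_P(v)\|\le3\rho_i.$$

Let $\nu'$ and $d'$ be the numbers computed in Step 2 of the call with $v$ and $P$. All the nodes in the statement were counted in $\nu'$. The cell $K_i$ received a label in that call, so $d(K_i)\le d'$. Therefore
$$\nu'\le g^{e(P)-d'}\le g^{e(P)-d(K_i)}=g^{\chi(K_i)}=g^{e(K)}.$$

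In both cases $1\le\nu\le g^{e(K)}$. Since $g\ge2$, the number $d$ exists and is at most $e(K)$. By induction, all exponents lie in $[0,r]$. ∎

In particular, every rank belongs to $\{0,1,2,4,\dots\}\cap[0,r]$, a set with $q$ elements.

**Theorem 2.** *Algorithm 1 stores at most $N^{6w+4}$ labels at each node and runs in time $N^{O(w)}L^{O(1)}$.*

**Proof.** Fix a node $v$, and call a cell *active* if Reduce is called with $v$ and that cell. Each active cell is called once. We first show that an active cell $K$ of depth $j-1<r$ has at most $g^{2d+1}$ active children of any given rank $d$.

Let $K'$ be such a child. It received a valid label whose mean is within $\rho_j$ of $\mu_K(v)$. By (V2),
$$\|a(K')-\mu_K(v)\|\le(r+7)\rho_j.$$
When $K'$ was created, the next candidate rank, $\max\{1,2d\}\le2d+1$, failed the test in Step 2. Thus more than $g^{e(K)-2d-1}$ nodes $v'$ have $\mu_K(v')$ within $3\rho_j$ of $a(K')$.

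By Step 3, children of equal rank have centers more than $6\rho_j$ apart, so these sets of nodes are disjoint. All of these nodes are counted in Lemma 4. This proves the bound $g^{2d+1}$.

Now consider a cell of depth $r$. Let $d_j$ and $\chi_j$ be the rank and exponent of its ancestor at depth $j$, and put $\chi_j=r$ for $j\le0$. Then $\chi_j=\chi_{j-w}-d_j\ge0$. The ranks with indices in any one residue class modulo $w$ therefore sum to at most $r$, and $\sum_jd_j\le wr$.

There are at most $\binom{wr+r}{r}\le g^{(w+1)r}$ such sequences of ranks. Each sequence belongs to at most $\prod_jg^{2d_j+1}\le g^{(2w+1)r}$ active cells of depth $r$, and each of these cells stores one label. Since $g^r\le2^rN\le N^2$, the number of stored labels is at most $g^{(3w+2)r}\le N^{6w+4}$.

Every call leads to a stored label, so the numbers of calls, cells, and list entries are $N^{O(w)}$. By Lemma 3(b), any chain of pointers contains at most $D=(H+1)(r+1)\,2H^2/\eta$ averagings. Let $Q$ be the least common denominator of the arc costs and the numbers $\rho_j/2$. Then $S$, $B$, and the components of $m$ are multiples of $1/(Q^22^D)$ and are at most $H^2$. They thus have polynomial encoding length. Distances are compared exactly through their squares. ∎

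### 3.4. The Norm of the Path

Throughout this subsection, assume $\|f(p^*_{norm})\|\le1$ and fix the path of Lemma 1. We select a stored label $x_h$ at each node $v_h$ and write $m_h=m(x_h)$. The label $x_0$ is the only one stored at $v_0$. Its mean, score, and centers are zero.

For $h\ge1$, start with the extension of $x_{h-1}$ to $v_h$, after the two tests. Let $\gamma_h\ge0$ be the credit that the tests added. Follow this label through the calls of Reduce as follows.

- In a call of index at most $r$, keep the current label if Step 4 sends it to a child. Otherwise, replace it by $z$. In either case, continue in the child that receives it.
- In the call of index $r+1$, replace the current label by $z$. This is $x_h$.

Let $j_h$ be the index of the first replacement, and let $\delta_h$ be the distance between the two means in that replacement. There are at most $r+1$ replacements, so Lemma 3(b) gives

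$$J(x_h)\le J(x_{h-1})+4c_h\cdot m_{h-1}+2\|c_h\|^2-\gamma_h-\tfrac12\delta_h^2+\frac1H.\tag{3}$$

For $1\le j\le r$, call $h$ a *$j$-reset* if $h=0$ or $j_h\le j$. Put
$$R=\{h\ge1:j_h\le r\},\qquad \omega_h=14\rho_{j_h}+\delta_h\quad(h\in R).$$
We use four properties.

**(P1)** If $h$ is not a $j$-reset, then $x_h$ and $x_{h-1}$ have the same cell at depth $j$. Indeed, the label was sent unchanged in the calls of indices $1,\dots,j$.

**(P2)** Every multiple of $H_j$ is a $j$-reset. This follows from the time test.

**(P3)** If $h$ is a $j$-reset, then $\|m_h-a_j(x_h)\|\le7\rho_j$. This is clear for $h=0$. For $h\ge1$, a replacement at index $i\le r$ gives an address of depth $i$, which forces another replacement at index $i+1$. So a replacement occurs at index $j$. The mean of that average is within $6\rho_j$ of $a_j(x_h)$, and within $\rho_j$ of $m_h$ by Lemma 3(c).

**(P4)** If $h\in R$, then $\|(m_{h-1}-m_h)_+\|\le\delta_h+\rho_{j_h}$. Indeed, Lemma 3(c) gives $\|m_{h-1}+c_h-m_h\|\le\delta_h+\rho_{j_h}$, and $c_h\ge0$.

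These properties bound the decrease of the mean over a block.

**Lemma 5.** *Let $I=(h_0,h_1]$ be a $j$-block with $1\le j\le r$, and let $\Omega(I)$ be the sum of $\omega_h$ over the $j$-resets $h\in I$. Then*
$$\|(m_{h_0}-m_{h_1})_+\|\le\Omega(I),$$
*and, for $h_0\le h'<h_1$,*
$$\|(m_{h'}-m_{h_1})_+\|\le(r+6)\rho_j+\Omega(I).$$

**Proof.** By (P2), both $h_0$ and $h_1$ are $j$-resets. Let $h_0\le h'<h_1$, and let $h$ be the first $j$-reset after $h'$. By (P1), the center $a=a_j(x_{h'})$ equals $a_j(x_{h-1})$. From (V1) and (P4),
$$\begin{aligned}\|(m_{h'}-m_h)_+\|&\le\|m_{h'}-a\|+\|(a-m_{h-1})_+\|+\|(m_{h-1}-m_h)_+\|\\&\le\|m_{h'}-a\|+6\rho_j+\delta_h+\rho_{j_h}.\end{aligned}$$

Recall that $\rho_j\le\rho_{j_h}$. If $h'$ is a $j$-reset, the last expression is at most $\omega_h$ by (P3). In every case, it is at most $(r+6)\rho_j+\omega_h$ by (V2). Adding these bounds over successive resets proves both claims. ∎

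We can now estimate the cross terms in (3).

**Lemma 6.**
$$\sum_{h=1}^Hc_h\cdot m_{h-1}\le\|m_H\|+4\beta\lambda(r+6)+6\sum_{h\in R}u_{j_h}\omega_h.$$

**Proof.** Let $\tau_j(h)$ be the last element of the $j$-block containing $h$, so that $\tau_0(h)=H$. Then
$$m_{h-1}=m_H+\sum_{j=1}^r\big(m_{\tau_j(h)}-m_{\tau_{j-1}(h)}\big)+\big(m_{h-1}-m_{\tau_r(h)}\big).$$
Take the inner product with $c_h$ and sum over $h$. The first term contributes $f^*\cdot m_H\le\|m_H\|$.

The $j$th difference is the sum of $m_{h_0}-m_{h_1}$ over the $j$-blocks $(h_0,h_1]$ that lie entirely after $h$ in its $(j-1)$-block. After exchanging the order of summation, its contribution is
$$\sum_{j\text{-blocks }I=(h_0,h_1]}c(I^-)\cdot(m_{h_0}-m_{h_1}),$$
where $I^-$ is the part of the enclosing $(j-1)$-block that precedes $I$. The vector $c(I^-)$ is nonnegative and has norm at most $2u_j$ by Lemma 1(b). By Lemma 5, the contribution is at most $2u_j\sum_{h\in R:\,j_h\le j}\omega_h$. Since $\sum_{j\ge i}u_j\le2u_i$, all the values of $j$ together contribute at most $4\sum_{h\in R}u_{j_h}\omega_h$.

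For the last term, apply Lemma 1(c) and the second bound of Lemma 5 to each of the $\beta^{2r}$ $r$-blocks. The contribution is at most
$$4\beta^r(r+6)\rho_r+4\beta^{-r}\sum_{h\in R}\omega_h\le4\beta\lambda(r+6)+2\sum_{h\in R}u_{j_h}\omega_h.\qquad∎$$

It remains to count the resets. Call $h\in R$ *paid* if
$$\gamma_h+\tfrac14\delta_h^2\ge\tfrac14\rho_{j_h}^2,$$
and let $W$ be the sum of $u_{j_h}^2$ over the paid $h$.

**Lemma 7.** $\displaystyle\sum_{h\in R}u_{j_h}^2\le3qr\beta^2+2qW.$

**Proof.** Fix $j\le r$. Call $h\in R$ a *descent* if $j_h=j$, $h$ is not paid, and $H_j$ does not divide $h$. We claim that a descent strictly lowers the rank of the cell at depth $j$.

Since $H_j$ divides $H_i$ for $i\le j$, the time test leaves the address at depth at least $j$. The distance test does not cut it to depth $j-1$, because $h$ would then be paid. It does not cut it to a smaller depth, because then $j_h<j$. Also $\delta_h\le\rho_j$, since $h$ is not paid. Hence the label fails Step 4 at index $j$ only because its cell has rank greater than $d$. The new cell has rank $d$, which proves the claim.

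By (P1), the cell at depth $j$ changes only at $j$-resets. There are $q$ possible ranks, so the ordered list of $j$-resets contains at most $q-1$ consecutive descents. Its first member, 0, is not a descent.

Let $M_j$ be the number of $j$-resets, with $M_0=1$, and let $n_j$ be the number of paid $h$ with $j_h=j$. At most $M_{j-1}+\beta^{2j}+n_j$ of the $j$-resets are not descents. Thus
$$M_j\le q\,(M_{j-1}+\beta^{2j}+n_j).$$
Multiply by $u_j^2$ and sum over $j$. With $Z=\sum_{j=1}^rM_ju_j^2$, we obtain
$$Z\le q\,(1+Z/\beta^2+r\beta^2+W).$$
By (2), $q/\beta^2\le1/2$. Hence $Z\le2q+2qr\beta^2+2qW\le3qr\beta^2+2qW$. The sum in the statement is at most $Z$. ∎

**Theorem 3.** *If (2) holds and $\|f(p^*_{norm})\|\le1$, then Algorithm 1 returns a path $p$ with $\|f(p)\|\le2500\,\beta q\sqrt r$.*

**Proof.** Since costs are nonnegative, $\sum_h\|c_h\|^2\le\|f^*\|^2\le1$. Summing (3) and using Lemma 6 gives
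$$J(x_H)\le3+4\|m_H\|+16\beta\lambda(r+6)+\sum_{h\in R}\Big(24u_{j_h}\omega_h-\gamma_h-\tfrac12\delta_h^2\Big).$$
Writing $u=u_{j_h}$, we have
$$24u\omega_h=336\lambda u^2+24u\delta_h\le(336\lambda+576)u^2+\tfrac14\delta_h^2\le337\lambda u^2+\tfrac14\delta_h^2.$$
By the definition of paid resets, $\sum_{h\in R}(\gamma_h+\delta_h^2/4)\ge\lambda^2W/4$. Lemma 7 therefore bounds the sum over $R$ by
$$337\lambda\,(3qr\beta^2+2qW)-\tfrac14\lambda^2W\le1011\,\lambda qr\beta^2,$$
where we used $\lambda/4=750q\ge674q$.

By (V3), $J(x_H)\ge\|m_H\|^2+S(x_H)/2$. Also $4\|m_H\|-\|m_H\|^2\le4$ and $16\beta(r+6)\le28qr\beta^2$. It follows that
$$\tfrac12S(x_H)\le7+1039\,\lambda qr\beta^2\le1040\,\lambda qr\beta^2.$$
Hence $S(x_H)\le(2500\,\beta q)^2r$, and Lemma 2 completes the proof. ∎

### 3.5. Proof of Theorem 1

Compute $p^*_{sum}$ and put $\sigma=f_{sum}(p^*_{sum})$. If $\sigma=0$, this path is optimal. Otherwise, let $\ell=\lceil\log k\rceil$. For each $U=\sigma/2^i$ with $0\le i\le\ell$, divide all costs by $U$ and run Algorithm 1, skipping the values for which the terminal node is unreachable. Return the best of $p^*_{sum}$ and the paths found.

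By (1), one of the values of $U$ lies between $\|f(p^*_{norm})\|$ and twice that number. Theorem 3 then gives the approximation factor $5000\,\beta q\sqrt r$. Theorem 2 bounds the time of every run, since its proof makes no assumption on the optimum.

Let $\beta_0=\lceil\sqrt{2\log\ell+4}\,\rceil$. For an integer $\beta\ge\beta_0$, take the least $r$ with $\beta^{2r}\ge k$. Then $1\le r\le\ell$ and $q\le\log\ell+2$, so (2) holds. Moreover, $T<\beta^2k$. For both choices of $\beta$ below, $N$ is therefore bounded by a fixed polynomial in $L$, and the total time is $L^{O(w)}$.

For part (a), take $\beta=\max\{\beta_0,\lceil(\ell+10)^{\varepsilon/2}\rceil\}$. Then $w\le\lceil2/\varepsilon\rceil$, and $\beta q\sqrt r=O(\ell^{1/2+\varepsilon})$ with a constant depending only on $\varepsilon$.

For part (b), take $\beta=\beta_0$. Then $w=O(\log\log k)$ and $\beta q\sqrt r=O(\sqrt{\log k}\,(\log\log k)^{3/2})$. ∎

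## 4. EXAMPLE

The following network shows why distributions are useful as labels. It has $k$ stages in series, and each stage offers $k$ alternative routes. Route 1 costs 1 in the first criterion. For $l\ge2$, route $l$ costs $\theta>1$ in criterion $l$. All other components are zero. Every path in this network is nondominated.

The path $p^*_{sum}$ takes route 1 at every stage and has norm $k$. A path that uses each route number once has norm at most $\theta\sqrt k$. As $\theta\to1$, the factor $\sqrt k$ in (1) is approached, so it cannot be improved for $p^*_{sum}$ itself.

Now consider the single distribution that chooses a route uniformly and independently at each stage. The number of uses of each route is binomial with mean 1 and variance $1-1/k$. Hence $S\le\theta^2(2k-1)$. Since every path has norm at least $\sqrt k$, conditional expectations turn this one distribution into a path within a factor $\theta\sqrt2$ of the optimum.

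## 5. CONCLUSIONS

For the minimum Euclidean norm path problem with nonnegative rational costs, the factor $\sqrt k$ of [8] was reduced to $O((\log k)^{1/2+\varepsilon})$ in deterministic polynomial time, for every fixed $\varepsilon>0$. Under the complexity assumption of [3], the exponent $1/2$ is the best possible.

The guarantee is asymptotic. Its constants and the degree of the polynomial are large, and no computational experiments are reported. It remains open whether the factor $(\log k)^\varepsilon$ can be removed in polynomial time.

## REFERENCES

[1] B. Awerbuch and D. Peleg, Sparse partitions, Proc 31st IEEE Symp Foundations of Computer Science, 1990, pp. 503–513.

[2] É. Bamas, S. Li, and L. Rohwedder, Randomized rounding over dynamic programs, arXiv:2511.03490, 2025.

[3] C. Carlson, Y. Makarychev, and R. Mosenzon, Hardness of approximation for shortest path with vector costs, Proc ACM-SIAM Symp Discrete Algorithms, 2026; arXiv:2510.21058.

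[4] C. Carlson, Y. Makarychev, and R. Mosenzon, Non-integral $\ell_p$-shortest path, arXiv:2612.32283, 2026.

[5] P. Hansen, Bicriterion path problems, Lecture Notes in Economics and Mathematical Systems 177, Springer, 1980, pp. 109–127.

[6] S. Li, C. Xu, and R. Zhang, Polylogarithmic approximations for robust s-t path, Proc ICALP 2024, LIPIcs 297, Article 106.

[7] Y. Makarychev, M. Ovsiankin, and E. Tani, Approximation algorithms for $\ell_p$-shortest path and $\ell_p$-group Steiner tree, Proc ICALP 2024, LIPIcs 297, Article 111; arXiv:2404.17669.

[8] J.M.P. Paixão, E.Q.V. Martins, M.S. Rosa, and J.L.E. Santos, The determination of the path with minimum-cost norm value, Networks 41 (2003), 184–196.

[9] P. Raghavan, Probabilistic construction of deterministic algorithms: Approximating packing integer programs, J Comput Syst Sci 37 (1988), 130–143.

[10] P.D. Seymour, Packing directed circuits fractionally, Combinatorica 15 (1995), 281–288.

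[11] A. Warburton, Approximation of Pareto optima in multiple-objective shortest path problems, Oper Res 35 (1987), 70–79.
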